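# Learning rotations under nonlinear losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the square loss, a rotation of $\mathbb R^n$ can be learned online from $T$ pairs of unit vectors with regret $\Theta(\sqrt{nT})$. That loss is linear in the rotation. We study general rotation-invariant losses, which are the functions of the inner product between prediction and outcome.

We show that regret $O(\sqrt{nT})$ is achievable, with no bound on running time, whenever the loss has a Hölder continuous derivative as a function of the angle. This includes the angle itself. For Lipschitz functions of the inner product the regret is $O(\sqrt{nT\log n})$, and for $T\ge n^2$ this is tight for a clipped square loss. The same argument shows that the contraction inequality for sequential Rademacher complexity cannot hold with a universal constant.

We also classify the analytic losses by computational complexity, assuming $\mathrm{NP}\ne\mathrm{RP}$. Affine losses are efficiently learnable. Quadratic losses with rational coefficients are efficiently learnable, with regret $O(\sqrt{nT})$, exactly when the learner sees the instance before choosing its rotation. No other analytic loss is efficiently learnable.

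## 1 Introduction

Estimating a rotation from corresponding directions is a basic task in attitude determination and in vision [Wah65, HTDL13]. Smith and Warmuth [SW08] asked whether it can be done online. Hazan, Kale and Warmuth [HKW10, HKW16] showed that randomization is necessary, and that the optimal regret under the square loss is of order $\sqrt{nT}$. They considered two protocols. In one the learner sees the instance $\mathbf x$ before choosing a rotation $\mathbf R$, and in the other it must commit to $\mathbf R$ first.

Their approach rests on the identity $\frac12\|\mathbf{Rx}-\mathbf y\|^2=1-\mathbf y^\top\mathbf{Rx}$, which makes the problem one of online linear optimization. Recent adaptive algorithms use the same reduction [JMMM26]. Many natural losses have no such identity. Robust estimation uses unsquared angular and Euclidean distances [HTDL13] and truncated squares [YC19]. When the data are lines rather than vectors, the loss must ignore signs, as the infidelity $1-(\mathbf y^\top\mathbf{Rx})^2$ does. Convexity in $\mathbf R$ does not help directly, because an average of rotations is not a rotation.

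In this paper we ask how much of the theory depends on linearity. The regret bound depends on it very little, while computational efficiency depends on it almost entirely.

For the angular loss, exponential weights over a net of rotations gives regret $O(n\sqrt{T\log T})$, since the group has dimension of order $n^2$. We obtain the optimal $O(\sqrt{nT})$, and the same upper bound for every smooth function of the angle. The idea is to describe a rotation by its action on a few noisy Gaussian vectors, each of which carries information of order $n$.

For Lipschitz functions of $\mathbf y^\top\mathbf{Rx}$, the sequential contraction lemma of Rakhlin, Sridharan and Tewari [RST15] gives $O(\sqrt{nT}\log^{3/2}T)$. They left open whether their lemma needs a logarithm. The classical inequality does not [LT91], and Block, Dagan and Rakhlin [BDR21] removed the logarithm under additional assumptions on the function class. We show that for the Euclidean ball the correct factor is the square root of a logarithm. For rotations, a single corner in the loss can raise the regret to $\Theta(\sqrt{nT\log n})$.

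Finally, we show that the two protocols differ in computational power. Under the infidelity, finding the best rotation in hindsight is NP-hard, and so is learning with advance commitment. Yet a learner who sees the instance first attains the optimal regret in polynomial time. Among analytic losses, this happens only in degree two.

**Outline of paper:** Section 2 defines the problem, states the results and collects two tools. Section 3 proves the upper bounds and gives the efficient algorithm. Section 4 proves the statistical and computational lower bounds.

## 2 Preliminaries and Problem Statement

### 2.1 Notation.

Throughout, $n\ge3$ and $\mathcal{SO}(n)$ is the group of rotation matrices. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathbf A\bullet\mathbf B=\mathrm{Tr}(\mathbf A^\top\mathbf B)$. Relative entropy is denoted by $\mathrm{KL}$.

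The variables $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. We use Khintchine's inequality in the form $\mathbf E|\varepsilon_1+\dots+\varepsilon_L|\ge\sqrt{L/2}$ [Sza76]. Implicit constants may depend on the loss, but not on $n$ or $T$.

### 2.2 The learning problem.

A loss on pairs of unit vectors that is unchanged when both are rotated depends only on their inner product. We therefore fix a continuous function $\ell:[-1,1]\to\mathbb R$. In trial $t=1,\dots,T$ of the *instance-first* protocol:

1. A unit vector $\mathbf x_t$ is revealed.
2. The learner picks $\mathbf R_t\in\mathcal{SO}(n)$, possibly at random.
3. A unit vector $\mathbf y_t$ is revealed, and the learner pays $\ell(\mathbf y_t^\top\mathbf R_t\mathbf x_t)$.

The *commit-first* protocol exchanges steps 1 and 2, and is harder for the learner. The horizon $T$ is known. The regret of a learner is the supremum, over all example sequences, of

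$$\mathbf E\sum_{t=1}^T\ell(\mathbf y_t^\top\mathbf R_t\mathbf x_t)-\min_{\mathbf R\in\mathcal{SO}(n)}\sum_{t=1}^T\ell(\mathbf y_t^\top\mathbf R\mathbf x_t).$$

We use four properties of losses.

- $\ell$ is *smooth in the angle* if $p\mapsto\ell(\cos\pi p)$ has a Hölder continuous derivative on $[0,1]$.
- $\ell$ is *antipodal* if $\ell(z)+\ell(-z)=2\ell(0)$ for all $z$.
- $\ell$ has a *corner* if its one-sided derivatives are finite and different at some point of $(-1,1)$.
- $\ell$ *admits a tie* if there are unit vectors $\mathbf u,\mathbf y,\mathbf y'$ in a two-dimensional subspace of $\mathbb R^3$ such that $\ell(\mathbf u^\top\mathbf y)\ne\ell(\mathbf u^\top\mathbf y')$ and $\mathbf u$ minimizes $\ell(\mathbf v^\top\mathbf y)+\ell(\mathbf v^\top\mathbf y')$ over unit $\mathbf v\in\mathbb R^3$.

The square loss $1-z$, the angle $\arccos z$, the distance $\sqrt{2-2z}$ and the infidelity $1-z^2$ are all smooth in the angle. They also admit ties. For a nonconstant antipodal loss take $\mathbf y'=-\mathbf y$. For a metric or the infidelity take $\mathbf u=\mathbf y\perp\mathbf y'$. The clipped square loss $\min\{\frac32,\max\{\frac12,1-z\}\}$ is antipodal and has a corner.

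### 2.3 Main Results.

The first two theorems place no restriction on running time.

**Theorem 1** *If $\ell$ is smooth in the angle, there is a commit-first learner with regret $O(\sqrt{nT})$. If $\ell$ admits a tie and $T\ge n$, every instance-first learner has regret $\Omega(\sqrt{nT})$.*

**Theorem 2** *If $\ell$ is the sum of a Lipschitz function and a loss that is smooth in the angle, there is a commit-first learner with regret $O(\sqrt{nT\log n})$. If $\ell$ is antipodal and has a corner, $n\ge12$ and $T\ge n^2$, every instance-first learner has regret $\Omega(\sqrt{nT\log n})$.*

Suppose that $[0,1]$ splits into finitely many closed intervals on each of which $\ell(\cos\pi p)$ is $C^2$. A smooth cutoff near the two endpoints decomposes $\ell$ as in Theorem 2. If there is no corner, then $\ell$ is smooth in the angle. This gives the following.

**Corollary 3** *Let $\ell$ be nonconstant, antipodal and piecewise $C^2$ in this sense. For $n\ge12$ and $T\ge n^2$, the optimal regret in both protocols is $\Theta(\sqrt{nT\log n})$ if $\ell$ has a corner, and $\Theta(\sqrt{nT})$ otherwise.*

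Theorem 2 comes from a sharp contraction inequality.

**Theorem 4** *For every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$ and every predictable sequence $\mathbf g_1,\dots,\mathbf g_T$ in the unit ball of $\mathbb R^D$,*

$$\mathbf E\max_{\|\mathbf u\|\le1}\sum_{t=1}^T\varepsilon_t\,\phi(\mathbf u^\top\mathbf g_t)\le C\sqrt{T\log(2\min\{D,T\})},$$

*where $C$ is universal. For $\phi(z)=|z|$ and all $D,T\ge4$, some predictable sequence attains this bound up to a universal constant.*

For $\phi(z)=z$ the left side is at most $\sqrt T$. So composition with the absolute value can increase sequential Rademacher complexity by an unbounded factor.

Call a learner *efficient* if it satisfies two conditions. On examples with rational coordinates, it outputs rational rotation matrices in time polynomial in $n$, $T$ and the bit length. Its regret is at most $\mathrm{poly}(n)\,T^{1-\delta}$ for some fixed $\delta>0$.

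**Theorem 5** *Let $\ell$ be continuous on $[-1,1]$ and real analytic on $(-1,1)$.*

*(a) If $\ell$ is affine, there is an efficient commit-first learner with regret $O(\sqrt{nT})$.*

*(b) If $\ell$ is a polynomial of degree two, there is no efficient commit-first learner unless $\mathrm{NP}=\mathrm{RP}$. If its coefficients are rational, there is an efficient instance-first learner with regret $O(\sqrt{nT})$.*

*(c) In all other cases, there is no efficient learner in either protocol unless $\mathrm{NP}=\mathrm{RP}$.*

Part (a) is the known linear case, included for comparison. One runs projected gradient descent [Zin03] on the convex hull of $\mathcal{SO}(n)$ and samples a rotation whose mean is the current iterate. Both steps reduce to Wahba's problem [Wah65, HKW10] by the ellipsoid method [GLS88].

### 2.4 From regret to random signs.

Define

$$\mathrm{Rad}_T(\ell)=\sup\ \mathbf E\max_{\mathbf R\in\mathcal{SO}(n)}\sum_{t=1}^T\varepsilon_t\,\ell(\mathbf y_t^\top\mathbf R\mathbf x_t),$$

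where the supremum is over predictable sequences of pairs of unit vectors. This quantity is subadditive in $\ell$. The following is the minimax bound of [RST15], specialized to our game, which has compact move sets and a continuous loss.

**Lemma 6** *The infimum of the regret over commit-first learners is at most $2\,\mathrm{Rad}_T(\ell)$.*

We bound $\mathrm{Rad}_T$ by chaining with relative entropy, an approach developed in [AB07, AAV18] and related to the fractional covers of [BDR21]. Each link uses a standard change of measure, proved in Appendix A.

**Lemma 7** *Let $P$ be a fixed distribution for $\omega$, and let $\psi_1(\omega),\dots,\psi_T(\omega)$ be real and predictable for each $\omega$. Let $Q$ be a distribution for $\omega$ that may depend on all the signs. Draw the signs and then $\omega\sim Q$. If $\mathbf E\,\mathrm{KL}(Q\|P)\le K$ and $\mathbf E\sum_t\psi_t^2\le V$, then*

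$$\mathbf E\sum_t\varepsilon_t\psi_t\le\sqrt{2KV}.$$

## 3 Algorithms and Analysis

### 3.1 Smooth functions of the angle.

Two jointly Gaussian standard variables with correlation $\cos\gamma$ have opposite signs with probability $\gamma/\pi$. As in hyperplane rounding [GW95], this turns an angle into the mean of a random bit. We combine estimates made from more and more bits by the antithetic device of multilevel Monte Carlo [Gil15].

**Proof of the upper bound in Theorem 1:** Put $f(p)=\ell(\cos\pi p)$. After shifting and scaling, $f(0)=0$, $|f'|\le1$ and $|f'(p)-f'(q)|\le|p-q|^\alpha$ for some $\alpha\in(0,1]$. Let $\gamma_j=4^{-j}$ for $j\ge0$.

A *level $j$ sample* of $\mathbf R$ is a triple $(\mathbf w,\mathbf a,\mathbf a')$, where

$$\mathbf a=\cos\gamma_j\,\mathbf R^\top\mathbf w+\sin\gamma_j\,\boldsymbol\xi,\qquad \mathbf a'=\rho_j\mathbf a+\sqrt{1-\rho_j^2}\,\boldsymbol\xi',\qquad \rho_j=\frac{\cos\gamma_{j-1}}{\cos\gamma_j},$$

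and $\mathbf w,\boldsymbol\xi,\boldsymbol\xi'$ are independent standard Gaussian vectors. At level 0 we omit $\mathbf a'$. The pair $(\mathbf w,\mathbf a')$ at level $j$ has the law of $(\mathbf w,\mathbf a)$ at level $j-1$.

Let $Q_{j,\mathbf R}$ be the law of $2^j$ independent level $j$ samples. Define $P_j$ in the same way, but with $\mathbf a$ standard Gaussian and independent of $\mathbf w$. The conditional law of $\mathbf a'$ is the same in both, so the Gaussian formula for relative entropy gives

$$\mathrm{KL}(Q_{j,\mathbf R}\|P_j)=-2^jn\log\sin\gamma_j\le2^{j+1}(j+1)n.\tag{1}$$

Fix an example $(\mathbf x,\mathbf y)$. For each sample, let $B$, $B'$ and $B^*$ indicate that $\mathbf w^\top\mathbf y$ differs in sign from $\mathbf a^\top\mathbf x$, $\mathbf a'^\top\mathbf x$ and $\mathbf w^\top\mathbf{Rx}$, respectively. Under $Q_{j,\mathbf R}$,

$$\mathbf EB^*=\frac{\arccos(\mathbf y^\top\mathbf{Rx})}{\pi},\qquad\Pr[B\ne B^*]=\frac{\gamma_j}\pi,\qquad\Pr[B'\ne B^*]=\frac{\gamma_{j-1}}\pi.\tag{2}$$

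A bar denotes an average over all samples, and subscripts 1 and 2 restrict it to the first and second half. Define

$$\psi^0=f(B),\qquad\psi^j=f(\bar B)-\tfrac12f(\bar B'_1)-\tfrac12f(\bar B'_2)\quad(j\ge1).$$

These are functions of the samples and the example alone. Let $F_j$ be the mean of $f(\bar B)$ under $Q_{j,\mathbf R}$. Then $\psi^0$ has mean $F_0$ and $\psi^j$ has mean $F_j-F_{j-1}$. By (2), $|F_j-\ell(\mathbf y^\top\mathbf{Rx})|\le\gamma_j+2^{-j/2}$. Hence

$$\ell(\mathbf y^\top\mathbf{Rx})=\sum_{j\ge0}\mathbf E_{Q_{j,\mathbf R}}\psi^j,\tag{3}$$

with uniform convergence.

Next we bound the $L^2$ norm of $\psi^j$ for $j\ge1$. A variable in $[0,1]$ with mean $\mu$ has $L^2$ norm at most $\sqrt\mu$. So by (2), replacing every $B$ and $B'$ by $B^*$ changes $\psi^j$ by at most $\sqrt{\gamma_j}+\sqrt{\gamma_{j-1}}=3\cdot2^{-j}$ in $L^2$.

After this replacement, $\psi^j$ is a second difference of $f$. Its absolute value is at most $|\Delta|^{1+\alpha}$, where $\Delta=\bar B^*_1-\bar B^*_2$. The variable $\Delta$ is an average of $2^{j-1}$ independent symmetric variables in $[-1,1]$, so $\mathbf E\Delta^4\le12\cdot4^{-j}$. Therefore

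$$\big(\mathbf E_{Q_{j,\mathbf R}}(\psi^j)^2\big)^{1/2}\le(12\cdot4^{-j})^{(1+\alpha)/4}+3\cdot2^{-j}\le7\cdot2^{-j(1+\alpha)/2}.\tag{4}$$

The final bound also holds for $j=0$.

Now take a predictable example sequence, and let $\mathbf R$ be the maximizing rotation, which depends on the signs. Apply Lemma 7 at each level with $P=P_j$ and $Q=Q_{j,\mathbf R}$. By (1), (3) and (4),

$$\mathrm{Rad}_T(\ell)\le14\sqrt{nT}\sum_{j\ge0}\sqrt{j+1}\;2^{-j\alpha/2}=O(\sqrt{nT}).$$

Lemma 6 completes the proof. ■

### 3.2 Lipschitz losses.

Without smoothness, any one of logarithmically many scales can contribute $\sqrt T$ in Theorem 4. We show that the *squares* of the contributions sum to $O(T)$. For this we split each $\mathbf g_t$, predictably, into a part of low complexity and a residual. The residuals have small spectral norm, as in the online PCA of Karnin and Liberty [KL15].

**Proof of the upper bound in Theorem 4:** We may assume that the $\mathbf g_t$ are not all identically zero. Let $\mathbf u$ be the maximizer, as a function of the signs, and let $\mathbf A_t=\sum_{s\le t}\mathbf g_s\mathbf g_s^\top$. For a scale $\theta>0$ define the predictable vectors

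$$\mathbf r_t=\theta(\theta\mathbf I+\mathbf A_t)^{-1}\mathbf g_t,\qquad\mathbf m_t=\mathbf g_t-\mathbf r_t=\mathbf A_t(\theta\mathbf I+\mathbf A_t)^{-1}\mathbf g_t.$$

The Sherman–Morrison formula gives $(\theta\mathbf I+\mathbf A_{t-1})^{-1}-(\theta\mathbf I+\mathbf A_t)^{-1}\succeq\theta^{-2}\mathbf r_t\mathbf r_t^\top$. Summing over $t$,

$$\sum_t\mathbf r_t\mathbf r_t^\top\preceq\theta\mathbf I.\tag{5}$$

Obtain $\mathbf S$ from $\mathbf A_T$ by replacing each eigenvalue $\lambda$ with $1+\lambda/\theta$ if $\lambda>\theta$, and with 1 otherwise. Then $\mathbf S\succeq\mathbf I$, and $2\theta\mathbf S\succeq\theta\mathbf I+\mathbf A_t$ for every $t$. Define

$$N(\theta)=\mathbf E\Big[\log\det\mathbf S+\frac1\theta\sum_t\mathbf m_t^\top\mathbf S^{-1}\mathbf m_t\Big]>0.$$

Put $\theta_j=2^{-j}T$, and $N_j=N(\theta_j)$ for $j\ge1$.

**Claim 8** *We have $\sum_{j\ge1}\theta_jN_j\le12T$, and $\theta_jN_j\le3T\sqrt{D2^{-j}}$ for each $j\ge1$.*

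**Proof:** Let $\lambda_i$ be the eigenvalues of $\mathbf A_T$, so that $\sum_i\lambda_i\le T$. Since $\log(1+x)\le\sqrt x$,

$$\theta N(\theta)\le\mathbf E\Big[\sum_{i:\lambda_i>\theta}\sqrt{\theta\lambda_i}+2\sum_t\mathbf g_t^\top\,\theta\mathbf A_t^2(\theta\mathbf I+\mathbf A_t)^{-3}\,\mathbf g_t\Big].$$

For any $\lambda>0$, summing geometric series gives

$$\sum_{j:\theta_j<\lambda}\sqrt{\theta_j\lambda}\le4\lambda,\qquad\sum_j\frac{\theta_j\lambda^2}{(\theta_j+\lambda)^3}\le\sum_j\min\Big\{\frac{\theta_j}\lambda,\frac\lambda{\theta_j}\Big\}\le4.$$

Apply the first inequality to each $\lambda_i$, and the second to the eigenvalues of each $\mathbf A_t$. This gives $\sum_j\theta_jN_j\le4T+8T$.

For the other bound, let $q_t=\mathbf g_t^\top(\theta\mathbf I+\mathbf A_t)^{-1}\mathbf g_t$. Then $\theta^{-1}\mathbf m_t^\top\mathbf S^{-1}\mathbf m_t\le2q_t$, and

$$\sum_tq_t\le-\sum_t\log(1-q_t)=\log\det(\mathbf I+\mathbf A_T/\theta).$$

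Thus $N(\theta)\le3\,\mathbf E\sum_i\log(1+\lambda_i/\theta)\le3\,\mathbf E\sum_i\sqrt{\lambda_i/\theta}\le3\sqrt{DT/\theta}$. ■

At scale $\theta_j$, take the Gaussian distributions

$$P_j=\mathcal N(\mathbf 0,\mathbf I/N_j),\qquad Q_j=\mathcal N(\mathbf u,\mathbf S^{-1}/N_j).$$

The number $N_j$ is deterministic, so $P_j$ does not depend on the signs. Since $\mathbf S\succeq\mathbf I$,

$$\mathbf E\,\mathrm{KL}(Q_j\|P_j)=\tfrac12\mathbf E\big[N_j\|\mathbf u\|^2+\mathrm{Tr}\,\mathbf S^{-1}-D+\log\det\mathbf S\big]\le N_j.$$

Given the signs, draw $\boldsymbol\omega_j\sim Q_j$ independently for each $j$. Set $v_t^j=\boldsymbol\omega_j^\top\mathbf m_t$, with $\mathbf m_t$ taken at scale $\theta_j$. This is predictable for each fixed $\boldsymbol\omega_j$. Splitting into bias and variance and using (5),

$$\mathbf E\sum_t(v_t^j-\mathbf u^\top\mathbf g_t)^2=\mathbf E\sum_t(\mathbf u^\top\mathbf r_t)^2+\frac1{N_j}\mathbf E\sum_t\mathbf m_t^\top\mathbf S^{-1}\mathbf m_t\le2\theta_j.\tag{6}$$

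Set $v_t^0=0$ and $N_0=0$. The bound $2\theta_j$ then holds for $j=0$ too.

With $J=\lceil\log_2(2T)\rceil$, write

$$\phi(\mathbf u^\top\mathbf g_t)=\phi(0)+\sum_{j=1}^J\big[\phi(v_t^j)-\phi(v_t^{j-1})\big]+\big[\phi(\mathbf u^\top\mathbf g_t)-\phi(v_t^J)\big].$$

Multiply by $\varepsilon_t$, sum over $t$ and take expectations. The first term contributes zero. By (6), the last contributes at most $\sqrt{2T\theta_J}\le\sqrt T$.

For the $j$-th middle term, apply Lemma 7 to the product distributions at levels $j$ and $j-1$. We may take $K=N_j+N_{j-1}$ and, by (6), $V=2(2\theta_j+2\theta_{j-1})=12\theta_j$. The total is at most

$$\sqrt T+\sum_{j=1}^J\sqrt{24\,\theta_j(N_j+N_{j-1})}\le\sqrt T+10\sum_{j=1}^J\sqrt{\theta_jN_j}.$$

By the second part of Claim 8, the terms with $j>\log_2D$ sum to $O(\sqrt T)$. By the first part and the Cauchy–Schwarz inequality, the others sum to at most $\sqrt{12T\min\{J,\log_2D\}}$. ■

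**Proof of the upper bound in Theorem 2:** By subadditivity and Section 3.1, it suffices to bound $\mathrm{Rad}_T(\ell)$ for 1-Lipschitz $\ell$. Extend $\ell$ to a 1-Lipschitz function on $\mathbb R$. View matrices as vectors of dimension $D=n^2$, and apply Theorem 4 with

$$\mathbf u=\mathbf R/\sqrt n,\qquad\mathbf g_t=\mathbf y_t\mathbf x_t^\top,\qquad\phi(s)=\ell(\sqrt n\,s)/\sqrt n.$$

This gives $\mathrm{Rad}_T(\ell)=O(\sqrt{nT\log n})$, and Lemma 6 applies. ■

### 3.3 An efficient algorithm for quadratic losses.

Normalize the loss to $\ell(z)=az+bz^2$ with $|a|+|b|\le1$. Its expectation depends only on the first two moments of the random rotation. We relax the set of such moments to

$$\mathcal K=\Big\{\mathbf M\succeq0:\ M_{00}=1,\ \ \sum_iM_{(i,j),(i,k)}=\delta_{jk}\ \text{ for all }j,k\Big\},$$

where rows and columns are indexed by $\{0\}\cup\{1,\dots,n\}^2$. Every matrix in $\mathcal K$ has trace $n+1$. For every rotation, $\mathbf M_{\mathbf R}=(1,\mathrm{vec}\,\mathbf R)(1,\mathrm{vec}\,\mathbf R)^\top$ lies in $\mathcal K$.

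Let $\mathbf e=(1,\mathbf 0)$ and $\mathbf g_t=(0,\mathrm{vec}\,\mathbf y_t\mathbf x_t^\top)$. Define the linear function

$$L_t(\mathbf M)=a\,\mathbf e^\top\mathbf M\mathbf g_t+b\,\mathbf g_t^\top\mathbf M\mathbf g_t.$$

Then $L_t(\mathbf M_{\mathbf R})$ is the loss of $\mathbf R$. A point of $\mathcal K$ need not come from a distribution over rotations. It can, however, be imitated exactly on any single instance. This is an explicit form of a known fact about quadratic moments on a sphere (see [SZ03]).

**Lemma 9** *Given $\mathbf M\in\mathcal K$ and a unit vector $\mathbf x$, one can sample a unit vector $\hat{\mathbf y}$ such that, for every $\mathbf y$ and with $\mathbf g=(0,\mathrm{vec}\,\mathbf{yx}^\top)$,*

$$\mathbf E\,\mathbf y^\top\hat{\mathbf y}=\mathbf e^\top\mathbf{Mg},\qquad\mathbf E(\mathbf y^\top\hat{\mathbf y})^2=\mathbf g^\top\mathbf{Mg}.$$

**Proof:** Let $\mu_i=\sum_jM_{0,(i,j)}x_j$ and $C_{ii'}=\sum_{j,k}M_{(i,j),(i',k)}x_jx_k$. We need mean $\boldsymbol\mu$ and second moment $\mathbf C$. The constraints give $\mathbf C\succeq\boldsymbol{\mu\mu}^\top$ and $\mathrm{Tr}\,\mathbf C=1$. If $\|\boldsymbol\mu\|=1$, output $\boldsymbol\mu$.

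Otherwise let $\sum_i\sigma_i\mathbf v_i\mathbf v_i^\top$ be the spectral decomposition of $\mathbf C-\boldsymbol{\mu\mu}^\top$. Choose $i$ with probability $\sigma_i/(1-\|\boldsymbol\mu\|^2)$. The line $\boldsymbol\mu+s\mathbf v_i$ meets the sphere at parameters $s_-<0<s_+$ with $-s_-s_+=1-\|\boldsymbol\mu\|^2$. Choose between them so that $s$ has mean zero. Its variance is then $-s_-s_+$. So $\hat{\mathbf y}=\boldsymbol\mu+s\mathbf v_i$ has mean $\boldsymbol\mu$ and covariance $\sum_i\sigma_i\mathbf v_i\mathbf v_i^\top$. ■

The set $\mathcal K$ has Euclidean diameter of order $n$, so gradient descent guarantees only $O(n\sqrt T)$. We use instead the regularizer that Christiano [Chr14] introduced for online local learning.

---

**Algorithm 1** Moment-Matching

1. Set $\eta=\sqrt{(n+1)/(8T)}$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Compute $\mathbf M_t=\operatorname{argmin}_{\mathbf M\in\mathcal K}\ \eta\sum_{s<t}L_s(\mathbf M)-\log\det(\mathbf I+\mathbf M)$.
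4. &emsp;Receive $\mathbf x_t$, and sample $\hat{\mathbf y}_t$ from $\mathbf M_t$ and $\mathbf x_t$ by Lemma 9.
5. &emsp;Play any rotation $\mathbf R_t$ with $\mathbf R_t\mathbf x_t=\hat{\mathbf y}_t$, and receive $\mathbf y_t$.
6. **end for**

---

**Theorem 10** *For $\ell(z)=az+bz^2$ with $|a|+|b|\le1$, Algorithm 1 has regret at most $6\sqrt{(n+1)T}$.*

**Proof:** If $T<2(n+1)$, the trivial bound $2T$ suffices. So assume $\eta\le\frac14$. By Lemma 9, the expected loss in trial $t$ is $L_t(\mathbf M_t)$. On $\mathcal K$ we have $0\le\log\det(\mathbf I+\mathbf M)\le n+1$. The be-the-leader inequality [KV05] therefore bounds the regret by

$$\frac{n+1}\eta+\sum_tL_t(\mathbf M_t-\mathbf M_{t+1}).$$

Let $\mathbf N=\mathbf I+\mathbf M_t$, $\boldsymbol\Delta=\mathbf N^{-1/2}(\mathbf M_{t+1}-\mathbf M_t)\mathbf N^{-1/2}$ and $\rho=\|\boldsymbol\Delta\|$. Adding the first-order optimality conditions for $\mathbf M_t$ and $\mathbf M_{t+1}$ gives

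$$\eta L_t(\mathbf M_t-\mathbf M_{t+1})\ge\mathrm{Tr}\big(\boldsymbol\Delta^2(\mathbf I+\boldsymbol\Delta)^{-1}\big)\ge\frac{\rho^2}{1+\rho}.$$

Also $\mathbf e^\top\mathbf{Ne}=2$, and $\mathbf g_t^\top\mathbf N\mathbf g_t\le2$ by Lemma 9. Hence $L_t(\mathbf M_t-\mathbf M_{t+1})\le2\rho$. Together these bounds give $\rho/(1+\rho)\le2\eta$, so $\rho\le4\eta$. The regret is at most $(n+1)/\eta+8\eta T\le6\sqrt{(n+1)T}$. ■

Step 3 minimizes a strongly convex function over an explicit spectrahedron. It can be solved to inverse polynomial accuracy in polynomial time [GLS88]. We round $\hat{\mathbf y}_t$ to a rational unit vector by stereographic projection, and take $\mathbf R_t$ to be a product of two rational reflections. Inverse polynomial accuracy in these steps adds $O(1)$ to the regret. This proves the positive statement in Theorem 5(b).

## 4 Lower Bounds

Each lower bound uses a random example sequence generated independently of the learner.

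### 4.1 Ties.

This argument adapts the one in [HKW10].

**Proof of the lower bound in Theorem 1:** Let $\mathbf u,\mathbf y,\mathbf y'$ form a tie, and let $d=|\ell(\mathbf u^\top\mathbf y)-\ell(\mathbf u^\top\mathbf y')|$. The reflection exchanging $\mathbf y$ and $\mathbf y'$ sends $\mathbf u$ to a second minimizer $\mathbf u'$ in the same plane, with the two losses exchanged. Both remain minimizers in $\mathbb R^n$, since any further vector spans at most three dimensions together with this plane.

Place a copy of the configuration in each of $\lfloor n/2\rfloor$ orthogonal planes, and cycle through the planes. The instance is the copy of $\mathbf u$. The outcome is the copy of $\mathbf y$ or $\mathbf y'$, according to $\varepsilon_t$. In every trial the learner's expected loss is at least $\bar\ell=\frac12[\ell(\mathbf u^\top\mathbf y)+\ell(\mathbf u^\top\mathbf y')]$.

A block diagonal rotation can send each instance to the better of $\mathbf u$ and $\mathbf u'$. Its loss is $T\bar\ell-\frac d2\sum_i|X_i|$, where $X_i$ is the sum of the signs used in plane $i$. By Khintchine's inequality, $\mathbf E\sum_i|X_i|=\Omega(\sqrt{nT})$. ■

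### 4.2 Corners.

To profit from linear tests, a comparator must divide its norm among the tested directions. At a corner it can profit merely by lying in a suitable subspace. It keeps its whole norm inside that subspace, so the process can be repeated.

**Lemma 11** *Let $J\ge1$, $D\ge2^J$ and $N\ge J2^J$. There are random unit vectors $\mathbf g_1,\dots,\mathbf g_N,\mathbf u\in\mathbb R^D$ with the following properties.*

*(i) The sequence $\mathbf g_t$ is predictable given auxiliary randomness that is independent of the signs.*

*(ii) The vector $\mathbf u$ is uniform on the sphere and independent of the collection $(\varepsilon_t,\mathbf u^\top\mathbf g_t)_{t\le N}$.*

*(iii) If $\chi:[-1,1]\to\mathbb R$ is continuous, $\chi(0)=0$ and $\chi(s)+\chi(-s)\ge2|s|$, then*

$$\mathbf E\sum_t\varepsilon_t\,\chi(\mathbf u^\top\mathbf g_t)\ge\tfrac16\sqrt{JN}.$$

**Proof:** Start with a uniformly random subspace of dimension $2^J$, and run $J$ stages.

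Suppose the current subspace has dimension $2p$. Draw a uniformly random orthonormal basis $\mathbf b_1,\mathbf b_1',\dots,\mathbf b_p,\mathbf b_p'$ of it. Use each $\mathbf b_i$ as $\mathbf g_t$ in $L=\lfloor N/(Jp)\rfloor$ trials, and let $X_i$ be the sum of the signs in those trials. Keep $\mathbf b_i$ if $X_i>0$, and keep $\mathbf b_i'$ otherwise. The kept vectors span the next subspace.

After the last stage, let $\mathbf u$ be a uniformly random unit vector in the remaining line. Fill any unused trials with $\mathbf g_1$. They contribute zero in expectation.

Property (i) holds because the bases can be specified by orthogonal matrices drawn in advance. Applying a fixed orthogonal map to all the vectors preserves their joint law with the signs, and leaves the numbers $\mathbf u^\top\mathbf g_t$ unchanged. This proves (ii).

For (iii), condition on everything up to the end of a stage. The rest of the construction is invariant under orthogonal maps of the surviving $p$-dimensional subspace. So $\mathbf u$ is conditionally uniform on its sphere. If $X_i\le0$, then $\mathbf u^\top\mathbf b_i=0$. If $X_i>0$, then $\mathbf u^\top\mathbf b_i$ is conditionally symmetric, and

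$$\mathbf E\chi(\mathbf u^\top\mathbf b_i)\ge\mathbf E|\mathbf u^\top\mathbf b_i|\ge\sqrt{2/(\pi p)}.$$

The last step holds because a standard Gaussian vector in $\mathbb R^p$ is a uniform direction times an independent length of mean at most $\sqrt p$.

We have $\mathbf E\max\{X_i,0\}\ge\sqrt{L/8}$ and $pL\ge N/(2J)$. So the stage contributes at least

$$p\sqrt{L/8}\,\sqrt{2/(\pi p)}\ge\sqrt{N/(8\pi J)}\ge\tfrac16\sqrt{N/J}.$$

Summing over the $J$ stages proves (iii). ■

**Proof of the lower bound in Theorem 4:** Take $\chi(s)=|s|$, $N=T$ and $J=\lfloor\log_4\min\{D,T\}\rfloor$. Then fix a value of the auxiliary randomness that does at least as well as the average. ■

**Proof of the lower bound in Theorem 2:** The function $\phi=\ell(0)-\ell$ is odd. It cannot have a corner at zero, so it has one at some $\tau\in(0,1)$. As $h\downarrow0$,

$$\phi(\tau+h)+\phi(\tau-h)-2\phi(\tau)=\big(\phi'_+(\tau)-\phi'_-(\tau)\big)h+o(h).$$

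Hence there are a sign $\sigma$ and constants $\kappa>0$ and $0<c\le(1-\tau)/6$ such that

$$\chi(s)=\sigma\,[\phi(\tau+cs)-\phi(\tau)]/\kappa$$

satisfies the conditions of Lemma 11(iii).

Let $m=\lfloor n/3\rfloor$, $N=\lfloor T/m\rfloor$ and $J=\lfloor\log_4m\rfloor$. Let $W_1,W_2,W_3$ be the spans of the first three groups of $m$ standard basis vectors. Run $m$ independent copies of Lemma 11 in $W_2$, one after another. During copy $i$, present

$$\mathbf x_t=\mathbf e_i,\qquad\mathbf y_t=\sigma\varepsilon_t\bar{\mathbf y}_t,\qquad\bar{\mathbf y}_t=\sqrt\tau\,\mathbf e_i+\sqrt{1-\tau}\,\mathbf g_t.$$

In the remaining trials present $(\mathbf e_1,\varepsilon_t\mathbf e_1)$. Since $\ell$ is antipodal, every learner has expected loss $\ell(0)$ in every trial. The comparator below also has this expected loss in the remaining trials.

Let $\mathbf U$ have as its columns the vectors $\mathbf u_1,\dots,\mathbf u_m$ produced by the copies. Multiplying the columns by independent Gaussian vector lengths gives a standard $m\times m$ Gaussian matrix, whose expected norm is at most $2\sqrt m$ [DS01]. Each length has mean at least $\sqrt{2m/\pi}$. By Jensen's inequality, $\mathbf E\|\mathbf U\|\le\sqrt{2\pi}<3$. So the event $\mathcal E=\{\|\mathbf U\|\le6\}$ has probability at least $\frac12$.

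Define $\mathbf M:W_1\to W_1\oplus W_2$ by

$$\mathbf M\mathbf e_i=\sqrt\tau\,\mathbf e_i+\mathbf 1_{\mathcal E}\,\frac c{\sqrt{1-\tau}}\,\mathbf u_i.$$

Then $\|\mathbf M\|^2\le\tau+36c^2/(1-\tau)\le1$. Appending the block $(\mathbf I-\mathbf M^\top\mathbf M)^{1/2}$ in the coordinates of $W_3$ gives $m$ orthonormal columns. As $m<n$, they extend to a rotation $\mathbf R$. During copy $i$,

$$\bar{\mathbf y}_t^\top\mathbf R\mathbf x_t=\tau+c\,\mathbf 1_{\mathcal E}\,\mathbf u_i^\top\mathbf g_t.$$

Since $\mathbf E\,\varepsilon_t\phi(\tau)=0$, the expected regret against $\mathbf R$ equals

$$\kappa\,\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{i=1}^m\ \sum_{t\text{ in copy }i}\varepsilon_t\,\chi(\mathbf u_i^\top\mathbf g_t)\Big].$$

By Lemma 11(ii), $\mathcal E$ is independent of the double sum. By Lemma 11(iii), the expression is at least $\kappa m\sqrt{JN}/12=\Omega(\sqrt{nT\log n})$. ■

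### 4.3 Computational hardness.

We use the usual online-to-batch conversion. Feed a commit-first learner independent examples from a fixed distribution, and output $\mathbf R_t$ for a uniformly random $t$. The expected excess risk of this rotation is at most the regret divided by $T$. The same holds for an instance-first learner if the instance is constant. An efficient learner therefore reaches any inverse polynomial excess risk in polynomial time.

Our distributions have polynomial densities, bounded by 2, with respect to the uniform measure. They can be sampled by rejection and rounded to rational unit vectors, with exponentially small error and failure probability. This changes the risk of every rotation by only $e^{-\Omega(n)}$. Indeed, $\ell$ is bounded, it is Lipschitz on $[-\frac12,\frac12]$, and $|\mathbf y^\top\mathbf{Rx}|>\frac14$ has probability $e^{-\Omega(n)}$. We may thus calculate with the exact distributions.

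Graphs are padded with isolated vertices so that $n$ is large. It suffices to derive $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

**Proof of Theorem 5(c):** By analyticity, $\ell^{(k)}(0)\ne0$ for some fixed $k\ge3$. The Funk–Hecke formula [AH12] gives a number $\lambda$, depending on $\ell$, $k$ and $n$, such that

$$\mathbf E\big[\ell(\mathbf u^\top\mathbf y)H(\mathbf y)\big]=\lambda H(\mathbf u)\tag{7}$$

for every unit $\mathbf u$ and every harmonic form $H$ of degree $k$. Here $\mathbf y$ is uniform on the sphere.

To estimate $\lambda$, take $H(\mathbf y)=y_1\cdots y_k$ and $\mathbf u=k^{-1/2}(\mathbf e_1+\dots+\mathbf e_k)$. Expand $\ell$ at zero to order $k$, with a remainder that is $O(|z|^{k+1})$ on $[-1,1]$. Terms of degree below $k$ contribute nothing, by sign symmetry. We get

$$\lambda=\ell^{(k)}(0)\,\mathbf E[y_1^2\cdots y_k^2]+O(n^{-k-1/2})=\big(\ell^{(k)}(0)+o(1)\big)n^{-k}.$$

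Now take a graph with nonempty edge set $E$ and clique number $r$. We extend Nesterov's cubic form [Nes03] to degree $k$. Introduce a coordinate $a_i$ for each vertex, a coordinate $w_{ij}$ for each edge, and coordinates $c_1,\dots,c_{k-3}$. Let $n$ be their total number, and put

$$H=c_1\cdots c_{k-3}\sum_{ij\in E}w_{ij}a_ia_j.$$

Every monomial is square-free, so $H$ is harmonic. The Motzkin–Straus theorem [MS65] states that

$$\max_{\|\mathbf a\|=1}\sum_{ij\in E}a_i^2a_j^2=\tfrac12(1-1/r).$$

On the unit sphere, the maximum of $\|\mathbf a\|^2\|\mathbf w\|\prod_i|c_i|$ is $2k^{-k/2}$. Hence the range of $H$ on the sphere is $[-h,h]$, where

$$h=k^{-k/2}\sqrt{2(1-1/r)}<1.$$

Different clique numbers give values of $h$ that differ by $\Omega(n^{-2})$.

Fix $\mathbf x=\mathbf e_1$ and draw $\mathbf y$ with density $1+H$. By (7), the risk of $\mathbf R$ is a constant plus $\lambda H(\mathbf{Re}_1)$. Its excess risk is therefore at least $|\lambda|\,(h-|H(\mathbf{Re}_1)|)$. An efficient learner yields, in polynomial time, a rotation for which the nonnegative quantity $h-|H(\mathbf{Re}_1)|$ has mean at most $n^{-3}$. By Markov's inequality, this determines the clique number with probability $1-O(1/n)$. ■

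**Proof of the hardness in Theorem 5(b):** Let $b\ne0$ be the leading coefficient of $\ell$. Given a graph on an odd number $n$ of vertices, put

$$F(\mathbf R)=\sum_iR_{ii}^2-\sum_{ij\in E}\big(R_{ii}R_{jj}+R_{ij}R_{ji}\big).$$

For a rotation, $\sum_{ij\in E}|R_{ij}R_{ji}|\le\frac12(n-\sum_iR_{ii}^2)$. Hence $F(\mathbf R)\le n-\sum_{ij\in E}R_{ii}R_{jj}$.

The right side is multilinear in the diagonal entries, so its maximum over $[-1,1]^n$ is attained at a sign vector. Diagonal sign matrices give equality. Since $n$ is odd, each such matrix or its negative is a rotation. Thus

$$\max_{\mathbf R\in\mathcal{SO}(n)}F(\mathbf R)=n-|E|+2\,\mathrm{MaxCut}.\tag{8}$$

Write $F(\mathbf R)=\sum_\nu s_\nu\,\mathbf A_\nu\bullet(\mathbf R^\top\mathbf A_\nu\mathbf R)$. Each vertex contributes $\mathbf A_\nu=\mathbf e_i\mathbf e_i^\top$ with $s_\nu=1$. Each edge contributes $\mathbf A_\nu=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ with $s_\nu=-\frac12$. Replacing each $\mathbf A_\nu$ by its traceless part $\mathbf B_\nu$ changes $F$ only by a constant. Draw $(\mathbf x,\mathbf y)$ with density

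$$1-\frac{\operatorname{sgn}b}{n^2}\sum_\nu s_\nu\,(\mathbf x^\top\mathbf B_\nu\mathbf x)(\mathbf y^\top\mathbf B_\nu\mathbf y),$$

which has mean 1 and lies in $[0,2]$.

For uniform $\mathbf y$ and symmetric $\mathbf B,\mathbf C$ with $\mathrm{Tr}\,\mathbf B=0$,

$$\mathbf E\big[(\mathbf y^\top\mathbf{By})(\mathbf y^\top\mathbf{Cy})\big]=\frac{2\,\mathbf B\bullet\mathbf C}{n(n+2)}.$$

The linear part of $\ell$ averages to zero by symmetry. Applying this identity first in $\mathbf y$ and then in $\mathbf x$ shows that the risk of $\mathbf R$ is

$$\text{constant}-\frac{4|b|}{n^4(n+2)^2}\,F(\mathbf R).$$

An efficient commit-first learner therefore finds, with probability at least $\frac23$, a rotation whose value is within $\frac12$ of the maximum in (8). This determines the maximum cut. ■

## 5 Conclusions

The $O(\sqrt{nT})$ regret bound for learning rotations holds for every loss that is smooth in the angle. For antipodal, piecewise $C^2$ losses and $T\ge n^2$, a corner costs exactly a factor of order $\sqrt{\log n}$. Efficiency is much more fragile. Among analytic losses, and assuming $\mathrm{NP}\ne\mathrm{RP}$, it ends at degree one for a learner who commits first and at degree two for a learner who sees the instance.

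Two questions remain open. Our lower bound for corners uses antipodality, and we do not know whether the logarithm is needed for the sign-blind loss $1-|z|$ or for the square loss truncated only from above. Our hardness proofs concern inverse polynomial average regret, and they leave open which losses allow a small constant average regret in polynomial time.

## A Proof of Lemma 7

For $\lambda>0$, put

$$Z(\omega)=\lambda\sum_t\varepsilon_t\psi_t(\omega)-\frac{\lambda^2}2\sum_t\psi_t(\omega)^2.$$

For fixed $\omega$, predictability and the inequality $\cosh x\le e^{x^2/2}$ give $\mathbf E_\varepsilon e^{Z(\omega)}\le1$. For fixed signs, the variational formula for relative entropy gives

$$\mathbf E_QZ\le\mathrm{KL}(Q\|P)+\log\mathbf E_Pe^Z.$$

Take the expectation over the signs. Since $P$ does not depend on them, Jensen's inequality and Fubini's theorem show that the last term has mean at most zero. Therefore

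$$\mathbf E\sum_t\varepsilon_t\psi_t\le\frac K\lambda+\frac{\lambda V}2.$$

Taking the infimum over $\lambda>0$ gives $\sqrt{2KV}$. ■
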